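\documentclass[letterpaper,fontsize=11pt,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,lmodern}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cl}[1]{\overline{#1}}
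\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Group Minimality, Polar Representations, and the Penalties That Reduce to Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For some penalties, the penalized estimator under every loss with a given
symmetry group is the unpenalized estimator applied to the penalized least
squares fit. \citet{vu} proved this for generalized lasso penalties and their
reflection groups. We determine all such penalties for every compact group of
orthogonal transformations, assuming only that the penalty is a support
function that is finite on some open set. Each one is the sum of a linear
function, arbitrary penalties on blocks that the group rotates freely, and a
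spectral function given by a generalized permutahedron of a finite reflection
group. The reflection group is determined by the original group, which need
not contain any reflections. The proof has two parts. A tiling argument shows
that the penalty is nonlinear only on a subspace where the group has the orbits
of the isotropy representation of a symmetric space. A rigidity argument shows
that on blocks of rank at least two it is invariant up to a linear term.
As applications we find the smallest possible group for convex clustering and
for trend filtering, and we list the matrix and group-sparse penalties that
admit the reduction.
\end{abstract}

\section{Introduction}
Suppose that we fit a data vector $x$ in a Euclidean space $\X$ with one
penalty and many loss functions, and that the losses share a group of
symmetries.
\begin{quote}
For which penalties can all of these fits be read off from the least squares
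fit?
\end{quote}
This paper answers the question for every compact group.

\subsection{Motivation}
Let $C\subseteq\X$ be a nonempty closed convex set. We call its support
function $h(\theta)=\sup_{z\in C}\ip{z}{\theta}$ a \emph{penalty}. Norms,
seminorms and conic constraints are all penalties. A convex \emph{generator}
$\phi$ defines the estimator
\begin{equation}\label{eq:estimator}
T_\phi(x)=\argmin_\theta\ \phi(\theta)-\ip{x}{\theta}+h(\theta)\,.
\end{equation}
This is penalized maximum likelihood when $\phi$ is a log-partition function.
When $\phi=\frac12\norm{\cdot}^2$ it is penalized least squares, which we
denote by $U(x)$. Sometimes it happens that
\begin{equation}\label{eq:reduction}
T_\phi(x)=\argmin_\theta\ \phi(\theta)-\ip{U(x)}{\theta}
\quad\text{for all } x\,,
\end{equation}
so that the penalty has to be dealt with only once. For separable generators
this was found by \citet{bb} in isotonic regression and by \citet{dk} in total
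variation denoising.

\citet{vu} traced the reduction \eqref{eq:reduction} to symmetry. It holds for
the generators invariant under a group $G$ provided that every set $x-C$ has a
least element in the $G$-majorization order. He verified this hypothesis when
$C$ is a sum of segments and rays and $G$ contains the reflections along them.
That leaves open whether reflections are needed at all, and which other
penalties qualify. It also leaves open what happens with vector- or
matrix-valued parameters, where the natural symmetries are continuous. Vu asked
in particular about the generalized group lasso, about building penalties from
a given group, and about whether trend filtering can be perturbed to have a
small group.

\subsection{What this paper proves}
Informally, the result is as follows. Every compact group $G$ has a largest
\emph{polar factor}, a subspace on which it behaves like the orthogonal group
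acting on symmetric matrices. On this subspace a vector $\theta$ has a
\emph{spectrum} $\gamma(\theta)$, and $G$ induces a finite reflection group $W$
on spectra. Some irreducible blocks of the polar factor may be \emph{round},
meaning that the orbits in them are spheres. A penalty that is finite on an
open set admits the reduction if and only if
\[
h(\theta)=\ip{c}{\theta}+\sum_{\text{round blocks }i}h_i(\theta_i)
+\psi(\gamma(\theta))\,,
\]
where the $h_i$ are arbitrary penalties and $\psi$ is the support function of a
suitably symmetric polyhedron whose edges are parallel to roots of $W$.
Theorem~\ref{thm:main} is the precise statement.

For permutations and signed permutations, with $C$ bounded, the answer is due
to \citet{ks}; see also \citet{kss} and \citet{su}. We know of no earlier
classification for infinite groups, apart from the trivial case of a group that
is transitive on the sphere. For infinite groups $C$ need not be polyhedral,
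and both the reflection group and the space on which it acts have to be found.

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:stable}
restates the problem in terms of normal cones. Section~\ref{sec:standard}
constructs the penalties above and shows that they work.
Sections~\ref{sec:tiling} and~\ref{sec:rigidity} show that there are no others.
Section~\ref{sec:consequences} contains the main theorem and its applications,
and Section~\ref{sec:discussion} describes its limits.

\section{Preliminaries}\label{sec:prelim}
Throughout, $G\subseteq O(\X)$ is a compact group with identity component $G^0$
and Lie algebra $\fg$. The normal cone of $C$ at $z\in C$ is
\[
N_C(z)=\{\theta\mid\ip z\theta=h(\theta)\}=\{\theta\mid z\in\partial h(\theta)\}\,.
\]
We write $D=\inte\dom h$. This open convex cone is nonempty if and only if $C$
contains no line. Our reference for convex analysis is \citet{rock}.

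\subsection{Group minimality}
An element $y$ of a closed convex set is \emph{$G$-minimal} if
$y\in\conv(Gy')$ for every $y'$ in the set. Equivalently, $y$ minimizes every
finite $G$-invariant convex function over the set
\citep[Lemma~3.2]{vu}. So the only possible $G$-minimal element of $x-C$ is its
minimum norm element, which is $U(x)$.

\begin{definition}
The set $C$ and its penalty $h$ are \emph{$G$-universal} if $x-C$ has a
$G$-minimal element for every $x\in\X$.
\end{definition}

This is the hypothesis of \citet[Theorem~3.6]{vu}. It says that $U(x)$ solves
the dual of \eqref{eq:estimator}, namely $\min_{y\in x-C}\phi^*(y)$, for all
$G$-invariant generators at once.

\subsection{Orbits}
Let $\nu_y=(\fg y)^\perp$ be the normal space at $y$ to the orbit $Gy$. The
point $y$ is \emph{regular} if its stabilizer $G_y$ fixes $\nu_y$ pointwise.
We use four standard facts.
\begin{enumerate}[label=(O\arabic*)]
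\item The regular points form an open dense set whose image in $\X/G$ is
connected. Their orbits have maximal dimension.
\item If $y$ is regular and $B\subseteq\nu_y$ is a small ball about $0$, then
$(gG_y,v)\mapsto g(y+v)$ is a diffeomorphism from $G/G_y\times B$ onto an open
set of regular points.
\item Every $\nu_y$ meets every $G^0$-orbit.
\item The nonregular points form a real algebraic set.
\end{enumerate}
The first two are the principal orbit and slice theorems \citep{bredon}. For
(O3), maximize $\ip{\cdot}{y}$ over the orbit. For (O4), the gradients at $y$
of the invariant polynomials span the $G_y$-fixed part of $\nu_y$, and its
dimension is maximal exactly at regular points \citep[see][]{ps}.

\subsection{Polar actions}\label{sec:polar}
The action of $G^0$ on an invariant subspace $\X_1$ is \emph{polar} if some
subspace $\fa\subseteq\X_1$, called a \emph{section}, meets every orbit in
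$\X_1$ and satisfies $\fg\fa\perp\fa$. The sections are the normal spaces in
$\X_1$ to the orbits of maximal dimension, and they are all conjugate under
$G^0$. The model is conjugation of symmetric matrices, with the diagonal
matrices as a section.

By a theorem of \citet[Proposition~6]{dadok}, there is an orthogonal
decomposition
\[
\X_1=F\oplus E_1\oplus\dots\oplus E_\ell
\]
such that the $G^0$-orbits in $\X_1$ are those of $K=K_1\times\dots\times K_\ell$.
Here $K$ fixes $F$, and $K_i\subseteq SO(E_i)$ is the connected isotropy group
of an irreducible symmetric space of noncompact type. We call $E_i$ a
\emph{block} and $\dim(\fa\cap E_i)$ its \emph{rank}. Blocks of rank one are
called \emph{round}, and $I$ denotes the set of their indices. For $i\in I$ the
orbits in $E_i$ are spheres, $\dim E_i\geq2$, and we take $K_i=SO(E_i)$.

Let $\Phi\subseteq\fa$ be the set of positive indivisible restricted roots. No
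two are proportional, and each lies in one block. Let $W_0$ be the Weyl group,
$\fa^+=\{a\in\fa\mid\ip\alpha a>0\text{ for all }\alpha\in\Phi\}$, and let
$M\subseteq K$ be the pointwise stabilizer of $\fa$. Merging the root spaces of
$\alpha$ and $2\alpha$, we have the decompositions
\[
\fk=\fm\oplus\bigoplus_{\alpha\in\Phi}\fk_\alpha\,,\qquad
\X_1=\fa\oplus\bigoplus_{\alpha\in\Phi}\fp_\alpha\,.
\]
Both are orthogonal, the first for an invariant inner product on $\fk$. They
have the following properties \citep{helgason,kostant}.
\begin{enumerate}[label=(P\arabic*)]
\item There are isomorphisms $\xi\mapsto\hat\xi$ from $\fk_\alpha$ to
$\fp_\alpha$ with $\xi a=\ip\alpha a\hat\xi$ for $a\in\fa$.
\item $[\fm,\fk_\alpha]\subseteq\fk_\alpha$. If $\alpha\neq\beta$, then
$[\fk_\alpha,\fk_\beta]\subseteq\bigoplus_{\delta\neq\alpha,\beta}\fk_\delta$ and
$\fk_\alpha\fp_\beta\subseteq\bigoplus_{\delta\neq\alpha,\beta}\fp_\delta$.
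\item Each orbit $K\theta$ meets $\fa$ in one $W_0$-orbit and $\cl{\fa^+}$ in
one point $\gamma(\theta)$. The map $(kM,a)\mapsto ka$ is a diffeomorphism from
$K/M\times\fa^+$ onto an open dense subset of $\X_1$.
\item $\max_{k\in K}\ip{km}{\theta}=\ip{m}{\gamma(\theta)}$ for
$m\in\cl{\fa^+}$.
\end{enumerate}
Every $k\in K$ agrees on $\fa$ with some $g\in G^0$. Indeed, take $a\in\fa^+$
and $g$ with $ga=ka$. Then $k^{-1}g$ preserves all orbits and fixes $a$, so it
preserves $\fa$, and by (P3) it fixes the points of $\fa$ near $a$.

\section{Group minimality to stable cones}\label{sec:stable}
Let $\cF$ be the set of smooth $G$-invariant convex functions $\X\to\R$.

\begin{definition}
A closed convex cone is \emph{stable} if $\nabla f$ maps it into itself for
every $f\in\cF$.
\end{definition}

Convolution with radial mollifiers shows that every finite invariant convex
function $f$ is a pointwise limit of members of $\cF$. The gradients converge
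wherever $f$ is differentiable \citep[Theorem~24.5]{rock}. So a stable cone
contains $\nabla f(y)$ whenever it contains such a point $y$.

Call a generator \emph{nice} if it is finite, differentiable and strictly
convex, and $\phi(\theta)/\norm\theta\to\infty$ as $\norm\theta\to\infty$. Then
$\phi^*$ is nice too, and $\nabla\phi^*=(\nabla\phi)^{-1}$
\citep[Theorem~26.6]{rock}.

\begin{lemma}\label{lem:criterion}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $C$ is $G$-universal,
\item $N_C(z)$ is stable for every $z\in C$,
\item \eqref{eq:reduction} holds for every nice $G$-invariant generator.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in C$ and $x=y+z$, we have $U(x)=y$ if and only if $y\in N_C(z)$. Also,
$y$ minimizes $f\in\cF$ over $x-C$ if and only if $\nabla f(y)\in N_C(z)$.
With the approximation above, this shows that (a) and (b) are equivalent.

For nice $\phi$ and $y=U(x)$, the right side of \eqref{eq:reduction} is
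$\theta=\nabla\phi^*(y)$. It equals $T_\phi(x)$ if and only if
$z=x-\nabla\phi(\theta)\in\partial h(\theta)$, that is,
$\nabla\phi^*(y)\in N_C(z)$. So (b) implies (c). For the converse take
$\phi^*=f+\epsilon\norm\cdot^2$ and let $\epsilon\to0$.
\end{proof}

Nothing would be gained by allowing another statistic in place of $U$ in
\eqref{eq:reduction}, because the case $\phi=\frac12\norm\cdot^2$ forces it to
be $U$.

\section{Standard penalties and reflections}\label{sec:standard}

\subsection{The reflection group associated with a compact group}

\begin{definition}
A $G^0$-invariant subspace $\X_1$, with orthogonal complement $\X_0$, is a
\emph{polar factor} if $G^0$ is polar on $\X_1$ and
\begin{equation}\label{eq:product}
G^0(u+v)=G^0u+G^0v\quad\text{for all }u\in\X_1,\ v\in\X_0\,.
\end{equation}
Given a section $\fa$ of $\X_1$, let $W$ be the group generated by the
reflections $w$ of $\fa$ such that
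\begin{equation}\label{eq:W}
wa+v\in G(a+v)\quad\text{for all }a\in\fa,\ v\in\X_0\,.
\end{equation}
\end{definition}

The group $W$ is finite, because each $G$-orbit meets $\fa$ in a finite set. It
contains $W_0$ by \eqref{eq:product}. Its reflecting hyperplanes cut $\fa$ into
relatively open cones, which we call \emph{cells}. The open cells are the
\emph{chambers}. We let $K$ act trivially on $\X_0$ and put
$\gamma(u+v)=\gamma(u)$. The sets $k\sigma+\X_0$, for $k\in K$ and cells
$\sigma$, cover $\X$.

\begin{lemma}\label{lem:cells}
If $y\in k\sigma+\X_0$ and $f\in\cF$, then $\nabla f(y)\in k\cl\sigma+\X_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, $f$ is $K$-invariant, so we may take $k=1$ and $y=a+v$.
The $\X_1$-component $q$ of $\nabla f(y)$ is orthogonal to $\fk a$. By (P1) it
lies in $\fa$ for generic $a\in\fa$, and hence for all $a$. So $q$ is the
gradient at $a$ of the $W$-invariant convex function $f(\cdot+v)$ on $\fa$.
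Let $r$ be normal to a reflecting hyperplane. Symmetry gives $\ip rq=0$ if
$\ip ra=0$, and then convexity gives $\ip rq\geq0$ if $\ip ra>0$. Thus
$q\in\cl\sigma$.
\end{proof}

\subsection{Standard penalties}
Call a penalty $\psi$ on $\fa$ \emph{$W$-linear} if on each cell it is either
linear or identically $+\infty$. For the support function of a set $P$ without
lines, this means that $P$ is a polyhedron whose edges, bounded or not, are
parallel to roots of $W$. The bounded ones are the generalized Coxeter
permutahedra \citep{acep}.

\begin{definition}
A penalty on $\X$ is \emph{standard} if it has the form
\begin{equation}\label{eq:standard}
h(\theta)=\ip c\theta+\sum_{i\in I}h_i(\theta_i)+\psi(\gamma(\theta))\,,
\end{equation}
where $c\in\X$, $\theta_i$ is the component of $\theta$ in the round block
$E_i$, $h_i$ is any penalty on $E_i$, and $\psi$ is a $W_0$-invariant
$W$-linear penalty on $\fa$. A penalty is \emph{cellwise linear} if on each set
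$k\sigma+\X_0$ it is either linear or identically $+\infty$.
\end{definition}

If $\psi$ is the support function of $P$, then $\psi\circ\gamma$ is the support
function of $KP$ by (P4). So \eqref{eq:standard} always defines a penalty. Note
that $\psi$ need not be $W$-invariant.

\begin{proposition}\label{prop:sufficient}
Standard penalties are cellwise linear, and cellwise linear penalties are
$G$-universal.
\end{proposition}

\begin{proof}
For $i\in I$, let $e_i$ be the unit vector along the root in $E_i$. If
$\theta=ka+v$ with $a\in\sigma$, then $\psi(\gamma(\theta))=\psi(a)$ and
$\theta_i=\ip{e_i}{a}ke_i$. The sign of $\ip{e_i}a$ is constant on $\sigma$.
This proves the first claim.

For the second, let $y\in N_C(z)$ lie in $k\sigma+\X_0$. On this relatively
open set, $h-\ip z\cdot$ is linear and nonnegative, and it vanishes at $y$. So
it vanishes throughout, and $k\cl\sigma+\X_0\subseteq N_C(z)$. Now apply
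Lemmas~\ref{lem:cells} and~\ref{lem:criterion}.
\end{proof}

\section{Existence of a tiling}\label{sec:tiling}
The converse begins by showing that stable cones are large.

\begin{theorem}\label{thm:tiling}
There is a polar factor $\X_1$ that contains all others. It has a section
$\fa$, and there is a subspace $\fb\subseteq\X_0$, such that
\begin{enumerate}[label=(\alph*)]
\item $G^0(\fa+\fb)=\X$, and regular points are dense in $\fa+\fb$,
\item for every chamber $\Delta$ and $g\in G^0$, a stable cone that contains a
regular point of $g(\Delta+\fb)$ contains $g(\cl\Delta+\fb)$.
\end{enumerate}
\end{theorem}

Let $\Gamma(y)$ be the smallest stable cone containing $y$. Clearly
$\Gamma(gy)=g\Gamma(y)$. We will show that finitely many of these cones tile a
subspace, and that neighboring tiles are related by reflections. The subspace
is a generalized section in the sense of \citet{got}, and
Lemma~\ref{lem:max} refines the known fact that such a subspace has the same
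orbit space as $\X$ \citep[see][Section~2.3]{gl}. We give direct proofs.

\begin{lemma}\label{lem:congruent}
Let $y$ and $y'$ be regular. Then $\Gamma(y+v)=\Gamma(y)$ for all small
$v\in\nu_y$, and $\Gamma(y')=g\Gamma(y)$ for some $g\in G$. If
$y'\in\Gamma(y)$, then $\Gamma(y')=\Gamma(y)$.
\end{lemma}

\begin{proof}
By (O2) there are smooth invariant functions $p_j$ of compact support whose
gradients at $y$ form a basis of $\nu_y$. For small $t_j$, both
$f=\frac12\norm\cdot^2+\sum_jt_jp_j$ and $f^*$ belong to $\cF$. With
$v=\sum_jt_j\nabla p_j(y)$ we have $\nabla f(y)=y+v$ and $\nabla f^*(y+v)=y$.
This proves the first claim. By (O2), the $G$-orbit of the cone $\Gamma(y)$ is
then a locally constant invariant function of the regular point $y$. By (O1) it
is constant.

If $y'\in\Gamma(y)$, then $g\Gamma(y)=\Gamma(y')\subseteq\Gamma(y)$. Intersect
with the unit ball. An isometry of a compact set into itself is onto, so
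equality holds.
\end{proof}

Fix a regular point $y_0$, and let
\[
\Sigma=\spn\Gamma(y_0)\,,\qquad S=\{g\in G\mid g\Sigma=\Sigma\}\,.
\]
We call the cones $s\Gamma(y_0)$, $s\in S$, the \emph{tiles}.

\begin{lemma}\label{lem:tiles}
Regular points are dense in $\Sigma$. For each regular $y\in\Sigma$, the cone
$\Gamma(y)$ is a tile and $\nu_y\subseteq\Sigma$. The tiles are finitely many
polyhedral cones that cover $\Sigma$ and have disjoint interiors in $\Sigma$.
\end{lemma}

\begin{proof}
Density follows from (O4). By Lemma~\ref{lem:congruent},
$\nu_y\subseteq\Sigma$ for all regular $y\in\Gamma(y_0)$, and these points
include a nonempty open subset of $\Sigma$. If $p$ is an invariant polynomial,
then $\nabla p(y)\in\nu_y\subseteq\Sigma$ on that subset, and so
$\nabla p(\Sigma)\subseteq\Sigma$. Smooth invariant functions are local $C^1$
limits of invariant polynomials, so $\Sigma$ is stable.

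For regular $y\in\Sigma$ it follows that
$\Gamma(y)=g\Gamma(y_0)\subseteq\Sigma$. Hence $g\in S$ and
$\nu_y\subseteq\spn\Gamma(y)=\Sigma$. Two tiles whose interiors meet share a
regular point and therefore coincide. All tiles occupy the same positive volume
in the unit ball of $\Sigma$, so there are finitely many. Their union is closed
and dense, so it is $\Sigma$.

Finally, separate a tile $\Gamma$ from each of the others by a hyperplane. The
resulting half-spaces intersect in a polyhedral cone that contains $\Gamma$ and
whose interior meets no other tile. This cone is $\Gamma$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\Gamma,\Gamma'$ be tiles, $y\in\Gamma$ and $y'\in\Gamma'$. Then
\[
\max_{g\in G}\ip{gy}{y'}=\max\{\ip{sy}{y'}\mid s\in S,\ s\Gamma=\Gamma'\}\,.
\]
\end{lemma}

\begin{proof}
Both sides are continuous, so we may assume that $y$ is regular. Let
$f=\max_g\ip{gy}\cdot$. The regular points at which $f$ is differentiable form
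a dense invariant subset of $\X$. By (O2) and Lemma~\ref{lem:congruent} they
are also dense in $\Gamma'$, so we may assume that $y'$ is one of them. If $g$
attains the maximum, then $gy=\nabla f(y')\in\Gamma'$ by stability. Since $gy$
is regular, $g\Gamma=\Gamma(gy)=\Gamma'$, and so $g\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tiling}]
Let $\fa$ be the subspace of $\Sigma$ fixed by the identity component of $S$,
and let $\fb$ be its orthogonal complement in $\Sigma$. Both are $S$-invariant,
and $S$ acts on $\fa$ through a finite group. The unit normals to the facets of
the tiles form a finite $S$-invariant set, so they lie in $\fa$. Thus every
tile satisfies $\Gamma=(\Gamma\cap\fa)+\fb$.

\paragraph{The splitting}
Put $\X_1=\spn(G\fa)$ and $\X_0=\spn(G\fb)$. For $a\in\fa$ and $b\in\fb$,
Lemma~\ref{lem:max} gives $\max_g\ip{ga}{\pm b}=0$, so $\X_1\perp\X_0$. By
(O3), $G^0\Sigma=\X$. Hence $\X=\X_1\oplus\X_0$, $\X_1=G^0\fa$ and
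$\X_0=G^0\fb$. This also proves (a).

\paragraph{$\X_1$ is a polar factor}
Let $a\in\fa$. The set $Sa$ is finite, so for $a'\in\fa$ near $a$,
Lemma~\ref{lem:max} shows that $g=1$ maximizes $\ip{ga}{a'}$. Therefore
$\fg a\perp\fa$, and $\fa$ is a section. If $y=a+b\in\Sigma$ is regular, then
$\fg y=\nu_y^\perp\supseteq\Sigma^\perp\supseteq\fg a$, and so
$\fg y=\fg a\oplus\fg b$. The compact manifold $G^0y$ is then open in the
connected manifold $G^0a+G^0b$, and the two are equal. The set of points $u+v$
that satisfy \eqref{eq:product} is closed and $G^0$-invariant, so it is all of
$\X$.

\paragraph{$\X_1$ is the largest}
Let $E$ be a polar factor. By \eqref{eq:product} for $E$, the $E$-component of
$y_0$ has an orbit of maximal dimension in $E$, and the section $\fe$ through
it lies in $\nu_{y_0}\subseteq\Sigma$. By Lemma~\ref{lem:cells},
$\fe+E^\perp$ is stable, so it contains $\Sigma$. Thus $\fe=\Sigma\cap E$ is
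$S$-invariant. Since $\fg\fe\perp\fe$, the Lie algebra of $S$ annihilates
$\fe$. So $\fe\subseteq\fa$ and $E=G^0\fe\subseteq\X_1$.

\paragraph{Facets lie in reflecting hyperplanes}
Take a facet of a tile $\Gamma$, with normal $r\in\fa$, and let $w$ be the
reflection of $\fa$ along $r$. Some other tile $\Gamma'$ contains a relatively
open piece of this facet. Choose $a\in\fa\cap r^\perp\cap\Gamma\cap\Gamma'$ so
generic that every element of $S$ that fixes $a$ fixes $\fa\cap r^\perp$
pointwise. For $b\in\fb$, apply Lemma~\ref{lem:max} with $y=y'=a+b$. We get
$s\in S$ with $sa=a$, $sb=b$ and $s\Gamma=\Gamma'$. As $\Gamma\neq\Gamma'$, the
restriction of $s$ to $\fa$ is not the identity, so it is $w$. Hence
\[
wa'+b=s(a'+b)\quad\text{for all }a'\in\fa\,.
\]
By \eqref{eq:product} and $\X_0=G^0\fb$, this gives \eqref{eq:W}, so $w\in W$.
It follows that a tile that meets $\Delta+\fb$ contains $\cl\Delta+\fb$, which
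proves (b).
\end{proof}

From now on $\X_1$ is the largest polar factor.

\begin{corollary}\label{cor:linear}
Let $C$ be $G$-universal and contain no line. Then a translate of $C$ lies in
$\X_1$, and its penalty, regarded as a function on $\X_1$, satisfies
\begin{equation}\label{eq:L}
h\text{ is linear on every }k\Delta\text{ that meets }D
\qquad(k\in K,\ \Delta\text{ a chamber}).
\end{equation}
\end{corollary}

\begin{proof}
Every point of $D$ lies in a normal cone of $C$, and these cones are stable. By
Theorem~\ref{thm:tiling}(a) there are a chamber $\Delta$ and a regular
$y\in\Delta+\fb$ with $gy\in D$ for all $g$ in a nonempty open subset of $G^0$.
For these $g$, a normal cone contains the subspace $g\fb$, so
$C-C\perp g\fb$. By analyticity this holds for all $g\in G^0$. Thus
$C-C\perp\X_0$, and we may translate $C$ into $\X_1$.

If $k\Delta$ meets $D$, write $k\Delta=g\Delta$ with $g\in G^0$. Since $h$ is
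now constant along $\X_0$, some regular point of $g(\Delta+\fb)$ lies in a
normal cone $N_C(z)$. By Theorem~\ref{thm:tiling}(b), $h=\ip z\cdot$ on
$k\Delta$.
\end{proof}

\section{Rigidity in higher rank}\label{sec:rigidity}
Condition \eqref{eq:L} appears to allow a different linear function on each of
a continuum of cones $k\Delta$. On a round block it does. On the other blocks
almost no freedom remains. In this section we work in $\X_1$.

\begin{theorem}\label{thm:rigidity}
A penalty on $\X_1$ that satisfies \eqref{eq:L} and has $D\neq\emptyset$ is
standard.
\end{theorem}

The contrast between rank one and higher rank is like that between dimensions
two and three in the theorem of \citet{gleason}. It comes from the next lemma,
an algebraic form of a connectivity property of isoparametric submanifolds
\citep{hl}.

\begin{lemma}\label{lem:generate}
If $\alpha\in\Phi$ lies in a block of rank at least two, then the spaces
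$\fk_\beta$, $\beta\neq\alpha$, generate the Lie algebra $\fk$.
\end{lemma}

\begin{proof}
By (P2), $\fm+\fk_\alpha$ normalizes the sum of these spaces, so they generate
an ideal. Its orthogonal complement $\mathfrak q$ is an ideal contained in
$\fm+\fk_\alpha$. By (P1), $\mathfrak q$ annihilates $\fa\cap\alpha^\perp$. The
common kernel of $\mathfrak q$ is $K$-invariant, contains $F$, and meets every
block nontrivially. So it is $\X_1$, and $\mathfrak q=0$.
\end{proof}

We first locate the domain. By \eqref{eq:L}, a cone $k\Delta$ that meets $D$ is
a relatively open convex subset of $\dom h$, so it lies in $D$. Let $D_i$ be
the projection of $D$ onto $E_i$. For a chamber $\Delta\subseteq\fa^+$, put
\[
\Omega_\Delta=\{k\in K\mid k\Delta\subseteq D\}\,,\qquad
\Omega=\{k\in K\mid ke_i\in D_i\text{ for all }i\in I\}\,.
\]
These sets are open, and $\Omega_\Delta\subseteq\Omega$. The set $\Omega$ is a
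product of connected subsets of the factors $K_i$, because $D_i\setminus\{0\}$
and the stabilizer of $e_i$ in $SO(E_i)$ are connected for $i\in I$.

\begin{lemma}\label{lem:domain}
Each $\Omega_\Delta$ is either empty or equal to $\Omega$.
\end{lemma}

This is trivial for finite $h$. The general case is proved in
Appendix~\ref{sec:proofs}. The main step is the following.

\begin{lemma}\label{lem:integrate}
If $\Omega_\Delta=\Omega$, then there are $c\in\bigoplus_{j\notin I}E_j$,
$m\in\fa$, and continuous positively homogeneous functions $u_i$ on
$D_i\setminus\{0\}$ such that
\begin{equation}\label{eq:local}
h(ka)=\ip c{ka}+\sum_{i\in I}u_i((ka)_i)+\ip ma
\quad\text{for }k\in\Omega,\ a\in\Delta\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:L}, $\partial h(ka)$ does not depend on $a\in\Delta$. Convex
functions are differentiable almost everywhere, so by (P3) it is a single point
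$z(k)$ for almost every $k\in\Omega$. The function $z$ is measurable and locally
bounded.

For $\xi\in\fk$, let $\partial_\xi$ be differentiation along
$t\mapsto ke^{t\xi}$, so that
$[\partial_\xi,\partial_\eta]=\partial_{[\xi,\eta]}$. All derivatives below are
distributions on $\Omega$. Since $h$ is locally Lipschitz on $D$, for
$a\in\Delta$ we have
\[
h(ka)=\ip z{ka}\,,\qquad\partial_\xi\,h(ka)=\ip z{k\xi a}\,.
\]
Put $L_\xi=k^{-1}\partial_\xi z$. Differentiating the first identity, and
antisymmetrizing the derivative of the second, gives
\begin{equation}\label{eq:symmetric}
\ip{L_\xi}a=0\,,\qquad\ip{L_\xi}{\eta a}=\ip{L_\eta}{\xi a}\,.
\end{equation}
These are linear in $a$, so they hold for all $a\in\fa$. With (P1) they show
that $L_\xi=0$ for $\xi\in\fm$. For $\xi\in\fk_\alpha$ and $\eta\in\fk_\beta$
they give
\[
\ip\beta a\ip{L_\xi}{\hat\eta}=\ip\alpha a\ip{L_\eta}{\hat\xi}\,.
\]
If $\alpha\neq\beta$, the two roots are linearly independent and both sides
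vanish. So $L_\xi$ takes values in $\fp_\alpha$ when $\xi\in\fk_\alpha$.

Applying the commutation rule to $z$ gives
\begin{equation}\label{eq:structure}
\partial_\xi L_\eta-\partial_\eta L_\xi+\xi L_\eta-\eta L_\xi=L_{[\xi,\eta]}\,.
\end{equation}
Take $\xi\in\fk_\alpha$ and $\eta\in\fk_\beta$ with $\beta\neq\alpha$. By (P2),
only the second term can have a component in $\fp_\alpha$. Hence
$\partial_\eta L_\xi=0$.

Now let $j\notin I$. By Lemma~\ref{lem:generate} and connectedness of $\Omega$,
$L_\xi$ is a constant vector in $E_j$ for every $\xi$ in the Lie algebra
$\fk_j$ of $K_j$. On $\fk_j$, equation \eqref{eq:structure} becomes the cocycle
identity $L_{[\xi,\eta]}=\xi L_\eta-\eta L_\xi$. We solve it as in Whitehead's
lemma. Let $(\xi_l)$ be an orthonormal basis of $\fk_j$. The operator
$A=\sum_l\xi_l^2$ is negative definite on $E_j$ and commutes with $\fk_j$, and
\[
\xi\sum_l\xi_lL_{\xi_l}
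=\sum_l\big([\xi,\xi_l]L_{\xi_l}+\xi_lL_{[\xi,\xi_l]}\big)+AL_\xi=AL_\xi\,,
\]
because $\operatorname{ad}\xi$ is skew. So $L_\xi=\xi m_j$ with
$m_j=A^{-1}\sum_l\xi_lL_{\xi_l}$. The first identity in \eqref{eq:symmetric}
gives $m_j\perp\fk\fa$, so $m_j\in\fa$.

Differentiation along one factor of $K$ affects only the component of $z$ in
the corresponding block. Therefore the $F$-component of $z$ is a constant
$m_0$. For $j\notin I$ the $E_j$-component is $c_j+km_j$ with $c_j$ constant.
For $i\in I$ the $E_i$-component depends only on the factor $k_i$. With
$c=\sum_jc_j$ and $m=m_0+\sum_jm_j$,
\[
h(ka)-\ip c{ka}-\ip ma=\sum_{i\in I}\ip{e_i}a\,\mu_i(k_i)\,,
\qquad\mu_i=\ip z{ke_i}\,,
\]
for almost every $k$. The left side is continuous in $k$ and unchanged by right
multiplication by $M$. So each $\mu_i$ has a continuous version that depends
only on $ke_i$. Set $u_i(tke_i)=t\mu_i(k_i)$ for $t>0$.
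\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Let $\cD$ be the set of chambers $\Delta\subseteq\fa^+$ with
$\Omega_\Delta=\Omega$. For $k\in\Omega$, the set
$Q=\{a\in\fa^+\mid ka\in D\}$ is open and convex. It contains the chambers in
$\cD$ and misses the others, so it does not depend on $k$. The open set
$\Omega Q=D\cap K\fa^+$ is dense in $D$.

\paragraph{Gluing}
Suppose that the closures of $\Delta,\Delta'\in\cD$ share a point $a\in Q$.
Their formulas \eqref{eq:local} agree at $ka$ for all $k\in\Omega$. The point
$a$ has a nonzero component in every block. Varying one factor of $k$ at a time
shows that $c=c'$, by irreducibility of the blocks, and that $u_i-u_i'$ is a
multiple of the norm. Such a multiple can be moved into $m$, because
$\norm{(ka)_i}=\ip{e_i}a$. Since $Q$ is connected, we can use the same $c$ and
$u_i$ for all $\Delta\in\cD$, with $m=m_\Delta$.

Subtract $\ip c\cdot$ from $h$, and move multiples of the norm so that
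$\min_\Delta\ip{m_\Delta}{e_i}=0$ for each $i\in I$. For fixed $k$ the terms
$u_i((ka)_i)$ are linear in $a\in Q$, so convexity of $h$ gives
\begin{equation}\label{eq:glued}
h(\theta)=\sum_{i\in I}u_i(\theta_i)+\max_{\Delta\in\cD}\ip{m_\Delta}{\gamma(\theta)}
\quad\text{on }\Omega Q\,.
\end{equation}
It remains to extend each term to a penalty.

\paragraph{The round terms}
Choose $\Delta$ with $\ip{m_\Delta}{e_i}=0$. A small change in the
$E_i$-component of $\theta\in\Omega\Delta$ changes only the term $u_i$ in
\eqref{eq:local}. So $u_i$ is locally convex on $D_i\setminus\{0\}$. If
$0\in D_i$, then $D_i=E_i$, and we extend $u_i$ continuously by $u_i(0)=0$.
Segments through $0$ are limits of segments that avoid it. In either case $u_i$
is convex on $D_i$. Its closure is a penalty $h_i$ with $\inte\dom h_i=D_i$.

\paragraph{The spectral term}
Let $\mathcal R$ be the set of outer unit normals to those facets of the
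polyhedral cone $\cl Q$ that meet $\fa^+$. We claim that all $m_\Delta$ and all
$r\in\mathcal R$ lie in $\cl{\fa^+}$.

For a root $\alpha$ in a round block, $\ip{m_\Delta}\alpha\geq0$ by our
normalization. For $\alpha\in E_j$ with $j\notin I$, take $a\in\Delta$ and
$k\in\Omega$. Both $\Omega Q$ and \eqref{eq:glued} are $K_j$-invariant. So the
convex function $t\mapsto h(k(a-t\alpha))$ takes the same value at $0$ and at
$2\ip\alpha a/\norm\alpha^2>0$. Its derivative at $0$, which is
$-\ip{m_\Delta}\alpha$, is therefore nonpositive.

For $r\in\mathcal R$, take $a$ in the relative interior of its facet and
$k\in\Omega$. By (P3), $\partial D$ is smooth near $ka$ with outer normal $kr$.
For $\xi\in\fk_\alpha$ and small $t$ we have $ke^{t\xi}a\in\cl D$. So
$\ip r{e^{t\xi}a}$ has a local maximum at $t=0$. Its second derivative there is
$-\ip\alpha r\ip\alpha a\norm{\hat\xi}^2$, and so $\ip\alpha r\geq0$. This
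proves the claim.

Define
\[
\psi(a)=\max_{w\in W_0,\ \Delta\in\cD}\ip{wm_\Delta}a
\quad\text{if }\ip{wr}a\leq0\text{ for all }w\in W_0,\ r\in\mathcal R\,,
\]
and $\psi(a)=+\infty$ otherwise. This is a $W_0$-invariant penalty. By the
claim and (P4), only $w=1$ matters on $\cl{\fa^+}$. There $\psi$ equals
$\ip{m_\Delta}\cdot$ on each $\cl\Delta$ with $\Delta\in\cD$, and $+\infty$
elsewhere. So $\psi$ is $W$-linear.

The standard penalty $h'(\theta)=\sum_ih_i(\theta_i)+\psi(\gamma(\theta))$
agrees with $h$ on $\Omega Q$. If $\theta\in\inte\dom h'$ lies in $K\Delta$ for
a chamber $\Delta\subseteq\fa^+$, then $\theta_i\in D_i$ and $\Delta\in\cD$, so
$\theta\in\Omega Q$. Thus $\Omega Q$ is dense in the interiors of both domains.
The two closed convex functions are therefore equal.
\end{proof}

\section{Consequences}\label{sec:consequences}
We can now state the main result.

\begin{theorem}\label{thm:main}
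Let $G\subseteq O(\X)$ be any compact group, and define $K$, $W$ and $\gamma$
from its largest polar factor. For a penalty $h$ that is finite on some
nonempty open set, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $h$ is $G$-universal,
\item the least squares reduction \eqref{eq:reduction} holds for every nice
$G$-invariant generator,
\item $h$ is cellwise linear,
\item $h$ has the standard form \eqref{eq:standard}.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:criterion} shows that (a) and (b) are equivalent.
Corollary~\ref{cor:linear} and Theorem~\ref{thm:rigidity} show that (a) implies
(d). Proposition~\ref{prop:sufficient} shows that (d) implies (c) and that (c)
implies (a).
\end{proof}

To apply the theorem we only have to identify $\X_1$ and $W$. In the rest of
this section all penalties are finite on an open set.
Table~\ref{tab:examples} summarizes the examples.

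\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
\hline
Space & Group & Universal penalties, up to a linear term\\
\hline
$\R^n$ & finite & $W$-linear, $W$ the reflection subgroup\\
$(\R^d)^n$ & $O(d)^n\rtimes S_n$ & $\sum_ih_i(\theta_i)+\psi(\norm{\theta_1},\dots,\norm{\theta_n})$\\
$(\R^d)^n$ & $O(d)\times S_n$ & zero\\
symmetric $n\times n$, $n\geq3$ & $O(n)$ & ordered weighted sums of eigenvalues\\
$p\times q$, $p>q\geq2$ & $O(p)\times O(q)$ & ordered weighted sums of singular values
\end{tabular}
\caption{Some groups and all of their universal penalties ($n,d\geq2$).}
\label{tab:examples}
\end{table}

\subsection{Finite groups}
If $G$ is finite, then $\X_1=\fa=\X$ and there are no blocks. A reflection $w$
that satisfies \eqref{eq:W} belongs to $G$, because $\X$ is then the finite
union of the subspaces $\ker(w-g)$.

\begin{corollary}\label{cor:finite}
Let $G$ be finite. A closed convex set without lines is $G$-universal if and
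only if it is a polyhedron and $G$ contains the reflection along each of its
edges.
\end{corollary}

So reflections are necessary, and the other elements of $G$ contribute nothing.
For permutation invariant generators, every row of a generalized lasso penalty
matrix must be a multiple of some $e_i-e_j$. No small perturbation of trend
filtering has this property.

\paragraph{Comparison with existing results}
Sufficiency for permutations goes back to \citet{fujishige}, and for sums of
segments and rays it is Theorem~5.1 of \citet{vu}. For bounded sets, the cases
of permutations and signed permutations are the characterizations of invariant
$\varphi$-minimal and $K$-minimal sets by \citet{ks}. \citet{kss} identified
the former with base polytopes, and \citet{su} gave related characterizations
of submodular and bisubmodular polyhedra.

\subsection{Connected groups and matrix penalties}
If $G$ is connected, then $W=W_0$, which is transitive on the chambers. So
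$\psi$ is the support function of a single orbit $W_0m$, and by (P4)
$\psi\circ\gamma$ is the support function of $Gm$.

\begin{corollary}
Let $G$ be connected and irreducible, with $\dim\X\geq2$. The $G$-universal
sets without lines are
\begin{enumerate}[label=(\alph*)]
\item all such sets, if $G$ is transitive on the unit sphere,
\item the translates of the orbitopes $\conv(Gm)$, if $G$ is polar of rank at
least two,
\item the single points, if $G$ is not polar.
\end{enumerate}
\end{corollary}

For symmetric $n\times n$ matrices under conjugation, $F$ consists of the
multiples of the identity, and the traceless matrices form one block of rank
$n-1$. If $n\geq3$, the universal penalties are exactly
\[
h(\theta)=\operatorname{tr}(c\theta)+\sum_jw_j\lambda_j(\theta)\,,
\qquad w_1\geq\dots\geq w_n\,,
\]
where $\lambda_1\geq\dots\geq\lambda_n$ are the eigenvalues. If $n=2$, every
penalty on the traceless part is universal. For $p\times q$ matrices with
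$p>q\geq2$, the formula holds with $\ip c\theta$ as the linear term, singular
values in place of eigenvalues, and $w_q\geq0$.

\paragraph{Comparison with existing results}
\citet{gichev} proved that the orbitopes of $G$ are closed under Minkowski
addition if and only if $G$ is polar and its Weyl group is a reflection group.
\citet{lt} showed that these are also the groups that admit an Eaton triple.
Both results assume a property of all orbits of $G$. Here polarity follows from
a single convex set, which is not assumed to have any symmetry, and the
symmetry of the set is part of the conclusion.

\subsection{Group lasso and multivariate observations}
Let $\X=(\R^d)^n$ with $n,d\geq2$. First let $G$ permute the $n$ vectors and
apply a separate orthogonal transformation to each. Then $\X_1=\X$, all blocks
are round, $\gamma(\theta)=(\norm{\theta_1},\dots,\norm{\theta_n})$, and $W$ is
the group of signed permutations. The finite sign invariant $W$-linear
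penalties are the Lov\'asz extensions $\hat\rho$ of nondecreasing submodular
set functions $\rho$, applied to absolute values \citep[see][]{bach}. So the
finite universal penalties are exactly
\[
h(\theta)=\sum_ih_i(\theta_i)+\hat\rho(\norm{\theta_1},\dots,\norm{\theta_n})\,.
\]
The group lasso and the sparse group lasso are special cases.

Next let $G$ permute the vectors and apply one common orthogonal transformation
to all of them. Then $\X$ is a sum of $n$ copies of one nontrivial irreducible
representation of $G^0$. If $E$ were a block, there would be an equivariant
isometry $J$ from $E$ into $E^\perp$. The $G^0$-invariant function
$u+v\mapsto\ip{Ju}v$ is not constant on products of orbits, a contradiction. So
$\X_1=0$, and only linear penalties are universal. The same then holds for
every subgroup of $G$. In particular, no multivariate version of total
variation or isotonic regression admits the reduction for these symmetries.

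\subsection{Convex clustering and trend filtering}
We can also fix the penalty and ask for the smallest group. Let
$V_1,\dots,V_s\subseteq\X$ be subspaces with orthogonal projections $\Pi_j$,
and let $O(V_j)$ act trivially on $V_j^\perp$.

\begin{corollary}\label{cor:smallest}
The penalty $\sum_j\lambda_j\norm{\Pi_j\theta}$, with all $\lambda_j>0$, is
$G$-universal if and only if every $O(V_j)$ preserves every $G$-orbit.
\end{corollary}

The proof is in Appendix~\ref{sec:proofs}. Thus the closed group $H$ generated
by the $O(V_j)$ works, and the orbits of any other group that works contain
those of $H$. When the $V_j$ are lines, $H$ is the group that \citet{vu}
attaches to a generalized lasso penalty, so his choice cannot be improved.

An infinite irreducible closed group generated by reflections is the full
orthogonal group \citep{ep}. A subspace invariant under $O(V_j)$ contains $V_j$
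or is orthogonal to it. So $H$ is irreducible on $\sum_jV_j$ whenever the
$V_j$ are connected by nonorthogonality. This applies to the convex clustering
penalty $\sum\lambda_{ij}\norm{\theta_i-\theta_j}$ on a connected graph with
$d\geq2$. That penalty is therefore $G$-universal if and only if the
$G$-invariant functions depend only on the mean $\bar\theta$ and on
$\sum_i\norm{\theta_i-\bar\theta}^2$. It also applies to trend filtering with
$n\geq4$, where $H$ is infinite \citep[Section~6.4]{vu}. There the invariant
functions may depend only on the least squares line through $\theta$ and the
norm of the residual.

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} shows that symmetry produces the least squares reduction
in only two ways, through finite reflection groups acting on spectra and
through free rotation of blocks. Two questions lie outside its scope.

\paragraph{Linear equality constraints}
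The assumption that $C$ contains no line excludes exactly the penalties that
confine $\theta$ to a proper subspace. It cannot be dropped. If $G$ is generated
by a rotation of $\R^3$ of order three, then the standard penalties are linear,
yet the plane orthogonal to the axis is $G$-universal.
Lemma~\ref{lem:criterion} still applies to such sets. An explicit list would
require a description of the stable subspaces of every compact group.

\paragraph{Other ways of recovering an estimator}
We have classified group minimality, or equivalently recovery by
\eqref{eq:reduction}. Computational sufficiency in the abstract sense asks only
that $T_\phi(x)$ be some function of $U(x)$. This is weaker, and our negative
results do not rule it out.

\appendix
\section{Additional proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:domain}}
\begin{proof}
The set $\Omega\Delta$ is open and connected, and it meets $D$ in
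$\Omega_\Delta\Delta$. So it suffices to show that it misses $\partial D$.
Suppose that it does not. Call a boundary point smooth if it has a unique outer
unit normal. Smooth points have full surface measure in $\partial D$, and the
normal is continuous on them. Let $ka$ be a smooth point with $k\in\Omega$,
$a\in\Delta$ and normal $n$.

We first show that $k^{-1}n$ lies in a single root space. By (P3),
$k\in\cl{\Omega_\Delta}$, so $k\Delta\subseteq\cl D$. The function
$\ip n\cdot$ is nonpositive on the cone $\cl D$ and vanishes at $ka$. Hence
$n\perp k\fa$. If $\ip n{k\xi a}<0$, then smoothness gives $ke^{t\xi}a\in D$
for small $t>0$. Then $ke^{t\xi}\Delta\subseteq D$, and so
$\ip n{k\xi a'}\leq0$ for all $a'\in\Delta$. Thus each linear form
$\xi\mapsto\ip n{k\xi a'}$ is a multiple of the nonzero form
$\xi\mapsto\ip n{k\xi a}$. If $k^{-1}n$ had nonzero components in $\fp_\alpha$
and $\fp_\beta$ with $\alpha\neq\beta$, then by (P1) the ratio
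$\ip\alpha{a'}/\ip\beta{a'}$ would be constant on $\Delta$, which is
impossible. So $k^{-1}n\in\fp_\alpha$ for one root $\alpha$.

If $\alpha$ lies in a round block $E_i$, then $n\in E_i$, so $\ip n\cdot<0$ on
$D_i$. But $\ip n{ke_i}=0$, which contradicts $k\in\Omega$.

So $\alpha$ lies in a block of rank at least two. The root spaces are mutually
orthogonal, so by continuity the same $\alpha$ occurs at all smooth points
$k'a'$ with $(k',a')$ near $(k,a)$. At these points the normal is orthogonal to
$k'\eta a'$ for every $\eta\in\fk_\beta$ with $\beta\neq\alpha$. By the
Gauss--Green theorem, the distributional gradient of the indicator $1_D$ is the
inner normal times surface measure. Pulling back by the submersion
$(k',a')\mapsto k'a'$ gives $\partial_\eta1_{\Omega_\Delta}=0$ near $k$ for all
such $\eta$. By Lemma~\ref{lem:generate}, $1_{\Omega_\Delta}$ is almost
everywhere constant near $k$. Then $1_D$ is almost everywhere constant near
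$ka$. This is impossible at a boundary point of an open convex set.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smallest}}
\begin{proof}
The set $C$ is a Minkowski sum of balls in the subspaces $V_j$. The normal
cones of the $j$th ball are $V_j^\perp$ and the cones $\R_+z+V_j^\perp$ with
$z\in V_j$. They are stable if $O(V_j)$ preserves the $G$-orbits. Normal cones
of the sum are intersections of these, so the condition is sufficient.

Conversely, suppose that the penalty is universal. By Theorem~\ref{thm:main} it
is cellwise linear. A sum of convex functions is affine on a convex set only if
each term is. So each $\norm{\Pi_j\theta}$ is cellwise linear, hence universal,
and the cones above are stable. On any ball, an invariant polynomial $p$ agrees
with a difference of two members of $\cF$: cut it off radially and add a large
multiple of $\norm\cdot^2$. Therefore
\[
\Pi_j\nabla p(y)\in\R\,\Pi_jy\quad\text{for all }y\,.
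\]
If $\dim V_j\geq2$, this says that $p$ is constant on the orbits of $O(V_j)$,
which are connected spheres. If $V_j=\R r$, it says that the derivative of $p$
along $r$ vanishes on $r^\perp$. The iterated Laplacians of $p$ are invariant
polynomials, so they have the same property. By induction, all derivatives of
$p$ of odd order along $r$ vanish on $r^\perp$. So $p$ is $O(V_j)$-invariant in
both cases. Invariant polynomials separate $G$-orbits, and the result follows.
\end{proof}

\end{document}
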